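# A Short Proof of Half-Integrality for Cosegmentation of Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Mukherjee, Singh and Dyer that the linear relaxation of their squared $L_2$ cosegmentation model has half-integral optimal solutions. We prove in a few lines that every vertex of the relaxation is half-integral. The proof moves the fractional values to $\frac12$ and uses the fact that a vertex is the only solution of its tight constraints. It needs no determinants, induction, perturbation or duality. The original derivation rests on the claim that all subdeterminants are at most 2 in absolute value. We show that this claim is false and compute the subdeterminants exactly. Finally, for nonnegative costs, and with the original conditions on the LP solution holding in every histogram bin, we improve the rounding guarantee from 5 to 2.

## 1. Introduction

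In cosegmentation, introduced by Rother et al. [2], two images are segmented together so that their foregrounds have similar histograms. Mukherjee, Singh and Dyer [1] penalize the squared $L_2$ distance between the histograms and linearize the resulting energy. Their main result is that the LP relaxation has an optimal solution with all values in $\{0,\frac12,1\}$ [1, Corollary 1]. They derive this from a bound of 2 on the subdeterminants of the constraint matrix [1, Theorem 1]. That bound is argued through a nonseparability lemma and an induction with three cases, following Hochbaum et al. [3].

Half-integrality of such relaxations is classical. It is known for vertex packing [4], for quadratic pseudo-Boolean optimization [5; 6], and for two-variable inequalities with unit coefficients and a third variable that occurs nowhere else [7]. One kind of proof examines the components, trees and cycles of a basis; see [3] and, recently, [8]. Another transforms the program into a monotone one [7]. A third builds a half-integral optimum from a dual optimum by arc consistency [9, §12.1]. The shortest proofs we know use the perturbation argument associated with Nemhauser and Trotter [4]; see [10] for binary Markov Random Fields (MRFs). These separate the fractional values below $\frac12$ from those above it, and move the two classes in opposite directions. They then extend the motion to the auxiliary variables, and choose a step small enough that both the motion and its reverse are feasible.

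In this paper, we send all fractional values to $\frac12$ at once and look only at the tight constraints. The new point does not have to be feasible. Hence there is no step size to choose, no slack inequality to protect, and no division into two classes. The ingredients are old. Giving undecided variables the value $\frac12$ is familiar from 2-SAT and from [9], and the same map is used to label fractional vertices in [11]. Variables confined to one row are exploited in [7; 1]. Our contribution is the short argument that combines these with uniqueness. We have not seen it in print, although something this brief may be folklore.

We must depart from [1] on one point: **its determinant bound is false as stated**, already when one bin contains six pixels of one image. We prove the half-integrality result in full, and replace the determinant bound by an exact formula. The model is recalled in §2–§3, and the proof is in §3.1. We extend it to general quadratic functions in §3.2, analyze rounding in §3.3, and give the counterexamples in §4.

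## 2. Histogram matching

We regard the pixel sets of the two images as disjoint, so variables need no image subscript. Image $i\in\{1,2\}$ is partitioned into bins $H^i_1,\dots,H^i_\beta$. We write $p\sim q$ for an ordered pair of distinct neighboring pixels. A cosegmentation is a set $S$ of foreground pixels from both images. Its MRF energy is

$$E(S)=\sum_{\substack{p\sim q\\ p\in S,\ q\notin S}}W(p,q)+\sum_{p\in S}D(p,\mathrm{fg})+\sum_{p\notin S}D(p,\mathrm{bg}). \tag{1}$$

The goal is to minimize

$$O(S)=E(S)+\lambda\sum_{b=1}^{\beta}R_b(S),\qquad R_b(S)=\big(|S\cap H^1_b|-|S\cap H^2_b|\big)^2. \tag{2}$$

## 3. Linearized model

Let $X(p)$ indicate that $p\in S$. Introduce $Y(p,q)$ for $p\sim q$, $Z(p,q)$ for $(p,q)\in H_b^i\times H_b^i$, and $V(p,q)$ for $(p,q)\in H^1_b\times H^2_b$. The relaxation of model (7) of [1], with its constant term included, is

$$\begin{aligned}
\min\quad &\sum_{p\sim q}W(p,q)Y(p,q)+\sum_p\big(X(p)D(p,\mathrm{fg})+(1-X(p))D(p,\mathrm{bg})\big)\\
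&\qquad+\lambda\Big(\sum Z(p,q)-2\sum V(p,q)\Big)\\
\text{s.t.}\quad &X(p)-X(q)-Y(p,q)\le 0,\\
&X(p)+X(q)-Z(p,q)\le 1,\\
&V(p,q)-X(p)\le 0,\qquad V(p,q)-X(q)\le 0,\\
&\mathbf X,\mathbf Y,\mathbf Z,\mathbf V\in[0,1].
\end{aligned}\tag{3}$$

Each constraint is imposed wherever its auxiliary variable is defined. The integer program requires all variables to be in $\{0,1\}$. We index $\mathbf Z$ by ordered pairs and allow $p=q$, so that the integer program represents (2) exactly. The proofs in §3.1 are unchanged if some pairs are omitted.

### 3.1. Properties of the constraint matrix in (3)

Let $\mathbf A$ be the constraint matrix of (3), without the bounds $[0,1]$. A vector is *half-integral* if its entries are integer multiples of $\frac12$.

**Definition 1 (Terms and private variables)** *A term is a variable with a sign $\pm$; the expression $2X(p)$ counts as two terms. The variables $Y(p,q)$ and $Z(p,q)$ are called private.*

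Each private variable occurs in just one row of $\mathbf A$. Each row has at most two non-private terms and at most one private term. Both facts remain true when rows or columns are deleted.

**Theorem 1** *Let $\mathbf B$ be any submatrix of $\mathbf A$, and let $\mathbf h$ be an integer vector. If $\mathbf B\mathbf x=\mathbf h$ has a real solution, then it has a half-integral solution.*

**Proof:** Let $\bar t=(\lfloor t\rfloor+\lceil t\rceil)/2$, which is $t$ with any nonzero fractional part replaced by $\frac12$. For every integer $k$,

$$\overline{k\pm t}=k\pm\bar t. \tag{4}$$

Take a solution and replace each coordinate $t$ by $\bar t$. An equation with at most two terms reads $u=k\pm v$, where a missing term counts as 0, so by (4) it still holds. Every other equation contains a private variable, and we solve it for that variable. The value obtained is half-integral, and no other equation is affected. □

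**Corollary 1** *Every vertex of (3) has all its coordinates in $\{0,\frac12,1\}$. Thus, for arbitrary costs, (3) has a half-integral optimal solution, whose value is at most the integer optimum.*

**Proof:** A vertex is the unique solution of its tight constraints, taken as equations. Substitute the values of the coordinates that equal 0 or 1. The remaining coordinates are then the unique solution of a system $\mathbf B\mathbf x=\mathbf h$ as in Theorem 1, so they are half-integral. The feasible region is bounded, contains $\mathbf 0$, and contains all integer solutions. Its optimum is therefore attained at a vertex and is at most the integer optimum. □

This completes the proof of the main result.

The correct statement about determinants now follows by counting. Let $\mathbf B$ be a nonsingular square submatrix of $\mathbf A$. Its *core* is obtained by deleting each private column together with the row containing its nonzero entry. Form a graph on the columns of the core, joining two columns if they occur in a common row of the core. Call a component *free* if none of its columns occurs in a one-term row of the core.

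**Corollary 2** *For every nonsingular square submatrix $\mathbf B$ of $\mathbf A$, the inverse $\mathbf B^{-1}$ is half-integral, and $|\det\mathbf B|=2^c$, where $c$ is the number of free components of its core.*

**Proof:** For the first claim, apply Theorem 1 with $\mathbf h$ a unit vector.

Expansion along a private column preserves $|\det\mathbf B|$, so we may assume that $\mathbf B$ is its own core, of order $m$. (An empty core has determinant 1 and $c=0$.) By the lattice index formula, $|\det\mathbf B|=[\mathbf B^{-1}\mathbb Z^m:\mathbb Z^m]$. This is the number of $\mathbf x\in[0,1)^m$ for which $\mathbf B\mathbf x$ is integral. By the first claim, all such $\mathbf x$ lie in $\{0,\frac12\}^m$.

On this set, a two-term row is integral exactly when its two variables are equal. A one-term row is integral exactly when its variable is 0. We thus have two choices for each free component and one for every other component. □

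The bound $|\det\mathbf B|\le2$ therefore holds exactly when $c\le1$. In particular, it holds when the core is nonseparable, that is, when its graph is connected. This is the situation of [3, Lemma 6.1]. Matrices whose nonsingular submatrices all have half-integral inverses are called *2-regular*. The observation that inverses, rather than determinants, are the appropriate tool for half-integrality is due to Kotnyek [12].

### 3.2. Pseudo-Boolean optimization

The same argument covers the full setting of the proofs in [6; 9; 10]. The standard relaxation of a quadratic pseudo-Boolean function has variables $x_i\in[0,1]$. For each product $x_ix_j$ with $i\ne j$, it has a variable $w$ subject to

$$w\ge0,\qquad w\le x_i,\qquad w\le x_j,\qquad x_i+x_j-w\le1.$$

Consider the tight equations at a vertex, and suppose $x_i+x_j-w=1$ is among them. If $w$ occurs in another tight equation, then $w=0$, $w=x_i$ or $w=x_j$. Substituting this into the three-term equation leaves at most two terms. Otherwise $w$ occurs in this equation alone and serves as its private variable. The proof of Theorem 1 applies to the resulting equivalent system, so the vertex is half-integral. This recovers Padberg's theorem [6].

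### 3.3. Rounding and approximation

In this subsection, $W$, $D(\cdot,\mathrm{fg})$, $D(\cdot,\mathrm{bg})$ and $\lambda$ are nonnegative. Fix a half-integral optimum $(X^*,Y^*,Z^*,V^*)$ of (3). Write its value as $O^*=E^*+\lambda\sum_bR_b^*$, where $E^*$ consists of the smoothness and data terms, and $R_b^*$ is the part of $\sum Z^*-2\sum V^*$ belonging to bin $b$.

Let $M$ minimize $E$; it can be found by a minimum cut. The rounding scheme of [1] keeps the integral entries of $X^*$ and copies the others from $M$. Its output is

$$S=(L\cup M)\cap U,\qquad L=\{p:X^*(p)=1\},\quad U=\{p:X^*(p)\ge\tfrac12\}.$$

We bound the two parts of the objective separately.

**Lemma 1** $E(S)\le2E^*$.

**Proof:** We have $2X^*=\mathbf 1_L+\mathbf 1_U$ and $L\subseteq U$. Hence $2\max(0,X^*(p)-X^*(q))$ counts how many of $L,U$ contain $p$ but not $q$. This count is at most $2Y^*(p,q)$, so $E(L)+E(U)\le2E^*$.

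The function $E$ is a cut function with nonnegative weights plus unary terms. It is therefore submodular: $E(P\cup Q)+E(P\cap Q)\le E(P)+E(Q)$. Since $M$ is a minimizer,

$$E(L\cup M)\le E(L)+E(M)-E(L\cap M)\le E(L).$$

Submodularity and $E\ge0$ now give $E(S)\le E(L\cup M)+E(U)\le E(L)+E(U)$. □

For a fixed bin $b$, let $a_i$ and $d_i$ be the numbers of pixels in $H_b^i$ with $X^*=1$ and $X^*=\frac12$, respectively.

**Lemma 2** *If $a_1\ge a_2+d_1+2d_2$, then $R_b(S)\le2R_b^*$.*

**Proof:** The difference $|S\cap H_b^1|-|S\cap H_b^2|$ lies between

$$\ell=a_1-a_2-d_2\qquad\text{and}\qquad r=a_1+d_1-a_2.$$

The hypothesis gives $0\le\ell\le r\le2\ell$.

In $H_b^i$, there are $a_i^2$ ordered pairs of ones, each forcing $Z^*=1$. There are $2a_id_i$ ordered pairs of a one and a half, each forcing $Z^*\ge\frac12$. (The calculation in [1] counts these mixed pairs in one order only.) Also, $2V^*(p,q)$ is at most the number of sets among $L,U$ that contain both $p$ and $q$. Hence

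$$R_b^*\ \ge\ a_1(a_1+d_1)+a_2(a_2+d_2)-a_1a_2-(a_1+d_1)(a_2+d_2)\ =\ \ell r.$$

Therefore $R_b(S)\le r^2\le2\ell r\le2R_b^*$. □

Adding the two estimates gives the guarantee of [1, Theorem 2], with 2 in place of 5.

**Theorem 2** *Suppose that the costs and $\lambda$ are nonnegative, and that $a_1\ge a_2+d_1+2d_2$ in every bin. Then $O(S)\le2O^*$. In particular, this holds if every bin satisfies the conditions $a_1\ge3a_2$, $a_i\ge3d_i$ $(i=1,2)$ and $d_1\ge d_2$ of [1].*

**Proof:** The bound follows from Lemmas 1 and 2. Under the conditions of [1], we have $a_2+d_1+2d_2\le(\frac13+\frac13+\frac29)a_1\le a_1$. □

## 4. Examples

**Large subdeterminants.** Take three pixels in one bin of one image. The rows for $Z(1,2)$, $Z(2,3)$ and $Z(1,3)$, restricted to the three $X$ columns, form the matrix

$$\mathbf T=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},\qquad\det\mathbf T=2.$$

Any $k$ disjoint triples of this kind give a block diagonal submatrix of determinant $2^k$. For $k=2$ this contradicts [1, Theorem 1]. An image with $n$ pixels contains at least $(n-2\beta)/3$ such disjoint triples, so for fixed $\beta$ the largest subdeterminant grows exponentially with $n$. The gap in [1] is in Case 2 of the induction, which applies the nonseparability of $\mathbf A$ to a submatrix.

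**Nonseparable submatrices.** Restricting the claim to nonseparable submatrices does not repair it. Take six pixels in one bin of one image, with triples $\{1,2,3\}$ and $\{4,5,6\}$. Add the row $X(1)+X(4)-Z(1,4)$ and the column $Z(1,4)$ to the two copies of $\mathbf T$. The resulting $7\times7$ matrix is nonseparable and has determinant $-4$. Its core has two free components, in agreement with Corollary 2.

**Ties.** If two vertices are optimal, the segment between them contains optimal points that are not half-integral. The phrase "the optimal LP solution" in [1] must therefore refer to a vertex, as it does automatically when the optimum is unique.

## 5. Conclusions

The vertices of the cosegmentation relaxation are half-integral because moving fractional parts to $\frac12$ preserves two-term equations, while each three-term equation has a variable of its own. The same observation shows that the nonzero subdeterminants are, up to sign, powers of two, which can be arbitrarily large. For nonnegative costs, the rounding scheme of [1] loses at most a factor of two whenever the condition of Theorem 2 holds in every bin.

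## References

[1] L. Mukherjee, V. Singh, and C. R. Dyer. Half-integrality based algorithms for cosegmentation of images. In *Proc. of Conf. on Computer Vision and Pattern Recognition*, 2009.

[2] C. Rother, T. Minka, A. Blake, and V. Kolmogorov. Cosegmentation of image pairs by histogram matching – incorporating a global constraint into MRFs. In *Proc. of Conf. on Computer Vision and Pattern Recognition*, 2006.

[3] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Programming*, 62:69–83, 1993.

[4] G. L. Nemhauser and L. E. Trotter. Properties of vertex packing and independence system polyhedra. *Math. Programming*, 6:48–61, 1974.

[5] P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Programming*, 28:121–155, 1984.

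[6] M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Math. Programming*, 45:139–172, 1989.

[7] D. S. Hochbaum. Solving integer programs over monotone inequalities in three variables: a framework for half integrality and good approximations. *European J. of Operational Research*, 140:291–321, 2002.

[8] J. Dentes and H. Lu. Reformulation techniques for PDLP with applications to QUBO and joint replenishment. arXiv:2611.05076, Appendix A.2, 2026.

[9] B. Savchynskyy. Discrete graphical models – an optimization perspective. arXiv:2001.09017, 2020.

[10] A. Weller, M. Rowland, and D. Sontag. Tightness of LP relaxations for almost balanced models. In *Proc. of International Conf. on Artificial Intelligence and Statistics*, PMLR 51:47–55, 2016.

[11] E. M. Lindgren, A. G. Dimakis, and A. Klivans. Exact MAP inference by avoiding fractional vertices. In *Proc. of International Conf. on Machine Learning*, 2017.

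[12] B. Kotnyek. *A generalization of totally unimodular and network matrices*. PhD thesis, London School of Economics and Political Science, 2002.
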